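# Second-Order Rates in Online Non-Negative Regression Require Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online methods for non-negative matrix factorization update each user's $k$-dimensional vector by online regression on item vectors. With about $k$ numbers per user, passive-aggressive learning makes $O(1/\epsilon^2)$ errors larger than $\epsilon$ on noise-free data, and gradient descent has square-loss regret $O(\sqrt T)$. With a $k\times k$ matrix per user, both bounds become $k$ times a logarithm. We show that intermediate amounts of memory give almost no worst-case improvement. Consider any randomized one-pass learner that receives item vectors in the stream and keeps $k^{2-\delta}$ bits per user, for fixed $\delta>0$. When $1/\epsilon$ and $T$ lie between $\ln^2k$ and a polynomial in $k$, an oblivious adversary can force $\Omega(1/(\epsilon^2\ln k))$ such errors per user, and can force regret $\Omega(\sqrt{T/\ln k})$ per user. The mistake bound also holds for classification with margin $\epsilon$. More generally, for fixed $b\ge6$, large $T\ge k$ and $k\ge(\ln T)^b$, even $k^2/(\ln T)^b$ bits per user improve the exponents by only $O(1/b)$.

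**Keywords:** Online Learning, Passive-Aggressive Algorithms, Second-Order Methods, Memory Lower Bounds

## 1. INTRODUCTION

Online Non-negative Matrix Factorization (NMF) processes ratings one at a time. Its basic step treats the current item vector as a feature vector and updates the user vector by linear regression. Blondel et al. [3] perform this step with the Passive-Aggressive (PA) rule [5]. Liu et al. [10] observed that this first-order rule can converge slowly, and added adaptive regularization [7]. Their full-matrix variant stores a $k\times k$ matrix for every user, and is usually the most accurate in their experiments. Their diagonal variant stores $O(k)$ numbers and is much cheaper.

This choice raises a basic question. Can a compressed form of second-order information deliver second-order guarantees? The possible gain is large, because a full covariance matrix turns a polynomial dependence on the accuracy or horizon into a logarithmic one. Diagonal scalings, sketches and factored preconditioners all aim to keep part of that gain.

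We show that in the worst case they keep almost none of it. Table 1 summarizes the result. The first-order rates are optimal up to a logarithmic factor for every polynomially subquadratic memory size. The lower bound permits unlimited computation, randomization, nonlinear predictions and arbitrary sharing of memory among users. It concerns the regression step, with item vectors that arrive in the stream and cannot be read again.

| Bits per user | Errors above $\epsilon$, noise-free | Square-loss regret |
|---|---|---|
| $O(k\log kT)$, known | $O(1/\epsilon^2)$ | $O(\sqrt T)$ |
| $k^{2-\delta}$, **this paper** | $\Omega(1/(\epsilon^2\ln k))$ | $\Omega(\sqrt{T/\ln k})$ |
| $O(k^2\log kT)$, known | $O(k\log(T/\epsilon))$ | $O(k\log T)$ |

*Table 1: Bounds per user, for $1/\epsilon$ and $T$ between $\ln^2k$ and a polynomial in $k$.*

Section 2 defines the model and recalls the upper bounds. Section 3 constructs the hard sequence, and Section 4 states the lower bounds. Section 5 discusses related work and Section 6 concludes. The proof of the main theorem is in the Appendix.

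## 2. PROBLEM FORMULATION

### 2.1 Problem Settings

Let $\mathcal B=\{u\in\mathbb R_+^k:\|u\|\le1\}$, with the Euclidean norm. There are $m$ users, each appearing in $T$ rounds. In a round the learner receives a user index $i$ and an item vector $v\in\mathcal B$. It predicts $\hat y$ and then sees a label $y$. We study three tasks.

- **(A) Noise-free regression.** Here $y=\langle u_i,v\rangle$ for unknown $u_1,\dots,u_m\in\mathcal B$. A mistake is a round with $|\hat y-y|>\epsilon$, that is, with positive $\epsilon$-insensitive loss.
- **(B) Classification.** The learner also receives $\theta\in[0,1]$, and $y=\operatorname{sign}(\langle u_i,v\rangle-\theta)$. It is promised that $|\langle u_i,v\rangle-\theta|\ge\epsilon$. A mistake is a round with $\hat y\ne y$.
- **(C) Square loss.** The labels $y\in\{0,1\}$ are arbitrary. The regret is $\sum(\hat y-y)^2-\min_{u_1,\dots,u_m\in\mathcal B}\sum(\langle u_i,v\rangle-y)^2$, with both sums over all rounds.

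A learner has **$S$ bits per user** if it carries a single state of at most $mS$ bits between rounds. Its prediction and next state may be arbitrary measurable functions of its state, the data available in the current round, the round number, and an unbounded random string. It may know all parameters of the problem.

### 2.2 First- and Second-Order Methods: Revisited

We recall the standard upper bounds for one user, assuming $\epsilon\ge1/T$.

After a mistake in task (A), a PA step projects the current vector onto the hyperplane $\langle u,v\rangle=y$ and then onto $\mathcal B$. The squared distance to the target falls by at least $\epsilon^2$. Rounding the iterate with error $\epsilon^2/10$ loses at most half of this progress. So $O(k\log kT)$ bits suffice for $2/\epsilon^2$ mistakes. With the same memory, the Perceptron makes $O(1/\epsilon^2)$ mistakes in task (B), and gradient descent has regret $O(\sqrt T)$ in task (C) [4].

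Ridge regression stores $H=\epsilon^2I/16+\sum vv^\top$ and $\sum yv$. In task (A) its error is at most $(\epsilon/4)(v^\top H^{-1}v)^{1/2}$. Every mistake therefore at least doubles $\det H$, which gives $O(k\log(T/\epsilon))$ mistakes. The same kind of statistics gives regret $O(k\log T)$ in task (C) [1, 16]. Both guarantees survive rounding the data to $O(\log kT)$ bits per number.

## 3. THE PROPOSED HARD SEQUENCE

### 3.1 Switching Off Redundant Features

Append to a feature vector $x$ the redundant features $G_1x,\dots,G_Jx$, where the $G_j$ are random matrices with $r$ rows. Run $J$ phases, and in phase $j$ replace the block $G_jx$ by zero.

Let $c_j$ be the target's weights on block $j$. Before phase $j$, their effect cannot be separated from that of the weights on $x$. In phase $j$, the effective target changes by $-G_j^\top c_j$. A learner that remembered $G_j$ would have only $r$ new numbers to learn. A learner that cannot store $G_j$ faces an almost fresh target in all coordinates of $x$.

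This multiplies the number of rounds by $J$ and divides the squared size of the unknown part of the target by about $J$. That is the exchange rate in the bound $1/\epsilon^2$. We apply the step recursively.

### 3.2 The Recursive Stream

Fix a depth $p\ge0$, a leaf length $N$ and an even integer $n\ge320$. Put $K=(p+1)n$ and assume $2K+1\le k\le S$. If $p\ge1$, also fix integers $r,J$ with

$$n=rJ,\qquad 8\mid r,\qquad J\ge400,\qquad rn\ge1200\,S.\tag{1}$$

**Algorithm 1: Stream$(\ell,U)$**, for a $K\times(\ell+1)n$ matrix $U$.

1. If $\ell=0$, output $x=Ug$ for $N$ independent vectors $g\sim\mathcal N(0,I_n)$, and return.
2. Put $D=\ell n$. Draw an $n\times D$ matrix $G$ with independent standard Gaussian entries. Split its rows into blocks $G_1,\dots,G_J$ of $r$ rows each.
3. For $j=1,\dots,J$, let $G^{(j)}$ be $G$ with block $j$ set to zero. Define $E_jx=(x,\,G^{(j)}x/\sqrt D)$ and call Stream$(\ell-1,UE_j)$.

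Each user has an independent run of Stream$(p,I_K)$ and an independent target $w\sim\mathcal N(0,I_K)$. Users are served cyclically, so they move through the recursion tree together. We call $\omega=U^\top w$ the user's *local target* at a node.

### 3.3 Non-Negative Examples

Set

$$\lambda=\sqrt{2\ln(40K)},\quad \kappa=\frac1{\lambda K\sqrt{320}},\quad \rho_*=(e^{360}pJ)^{-p/2},\quad \sigma=\frac{\kappa\rho_*\sqrt n}{20},$$

with $\rho_*=J^p=1$ when $p=0$.

Call a user *good* if $\|w\|_\infty\le\lambda$. Call a round *active* if its user is good and $\|x\|^2\le20K$. A user fails to be good with probability at most $1/20$. A level of height $\ell$ multiplies $\mathbb E\|x\|^2$ by at most $1+1/\ell$, so $\mathbb E\|x\|^2\le K$. Each round is therefore active with probability at least $9/10$.

Let $x^+$ and $x^-$ be the positive and negative parts of $x$. In an active round, define the following vectors, padded with zeros to dimension $k$:

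$$v=\frac1{\sqrt2}\Big(\frac{x^+}{\sqrt{20K}},\frac{x^-}{\sqrt{20K}},1\Big),\qquad u=\frac1{\sqrt2}\Big(\frac{\lambda\mathbf 1+w}{2\lambda\sqrt K},\frac{\lambda\mathbf 1-w}{2\lambda\sqrt K},\frac12\Big).$$

Both lie in $\mathcal B$. Their inner product lies in $[1/4,3/4]$ and equals

$$f(x):=\tfrac14+\kappa\big(\lambda\|x\|_1+\langle w,x\rangle\big).$$

The learner receives $v$, with the following labels.

- In task (A), $N=n/2$ and $y=f(x)$.
- In task (B), $N=n/2$, the label $y$ is a fresh uniform sign, and $\theta=f(x)-\sigma y$.
- In task (C), $N=\lfloor1/(1100\kappa^2\rho_*^2)\rfloor\ge1$ and $y\sim\mathrm{Bernoulli}(f(x))$.

An inactive round presents $v=0$ and $y=0$, except that in task (B) it presents $v=0$, $\theta=1$ and $y=-1$. Such rounds also pad the sequence to length $T$ per user. Every resulting sequence is a valid instance, with margin $\sigma$ in task (B).

## 4. REGRET ANALYSIS

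**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $m,P\ge1$ be integers, let $S\ge k\ge2$, and put $\Gamma=(CP)^P\ln k$. Suppose that*

$$\Gamma\le T\le\Big(\frac{k^2}{CP^2S}\Big)^P.$$

*For each task there is a distribution over sequences on which every learner with $S$ bits per user satisfies the following.*

1. *In tasks (A) and (B), with $\epsilon=(\Gamma T)^{-1/2}$, the expected number of mistakes is at least $mT/C^P$.*
2. *In task (C), the expected regret is at least $m\sqrt{T/\Gamma}$.*

The proof is in the Appendix. The distribution does not depend on the learner. By averaging, every randomized learner has a fixed sequence on which the same bound holds.

**COROLLARY 2.**

1. *Fix $\delta\in(0,1]$ and $a\ge1$. Let $S=k^{2-\delta}$ and let $k$ be large. For $k^{-a}\le\epsilon\le1/\ln^2k$, tasks (A) and (B) require $\Omega(m/(\epsilon^2\ln k))$ expected mistakes, at a horizon $T=\Theta(1/(\epsilon^2\ln k))$. For $\ln^2k\le T\le k^a$, task (C) requires expected regret $\Omega(m\sqrt{T/\ln k})$.*
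2. *Fix $b\ge6$. Let $T\ge k$ be large and let $k\le S\le k^2/(\ln T)^b$. Tasks (A) and (B) require $mT^{1-o(1)}$ expected mistakes at $\epsilon=T^{-1/2-2/b}$. Task (C) requires expected regret at least $mT^{1/2-2/b}$.*

PROOF. For part 1, take $P=\lceil4a/\delta\rceil$. Then $\Gamma=\Theta(\ln k)$, and the upper limit on $T$ exceeds $k^{2a}$. For the mistake bounds, use $T=\lfloor1/(\Gamma\epsilon^2)\rfloor$.

For part 2, take $P=\lceil2\ln T/(b\ln\ln T)\rceil$. Then $k^2/(CP^2S)\ge(\ln T)^{b/2}$, so the upper limit holds. Moreover $\Gamma\le T^{2/b+o(1)}$ and $C^P=T^{o(1)}$. ∎

**Remark.** Suppose $S\le k^{2-\delta}$ and $k\le T\le\exp(k^{o(1)})$. Part 2 then applies with every fixed $b$, so the regret is at least $mT^{1/2-o(1)}$. Task (A) likewise forces cumulative absolute loss $mT^{1/2-o(1)}$ without any noise. With $O(k^2\log T)$ bits per user, both quantities are $O(mk\log T)$.

**Remark.** The bounds cover diagonal adaptation, sketches of rank $k^{1-\delta}$, and buffers of $k^{1-\delta}$ past examples per user, whenever numbers are stored with polylogarithmically many bits. These methods can still be much better than PA on favorable data.

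## 5. RELATED WORK

Adaptive regularization is due to Duchi et al. [7], and Liu et al. [10] combined it with PA updates for NMF. Sketched second-order methods [11] reduce memory, with guarantees that depend on the part of the spectrum they discard. Theorem 1 shows that some such dependence on the data is unavoidable.

For noise-free regression with isotropic Gaussian features, Sharan et al. [15] showed that subquadratic memory requires $\Omega(k\log\log(1/\epsilon))$ samples. A recent preprint [14] improves this to $\Omega(k\log(1/\epsilon))$. First-order methods converge geometrically on such data, so that distribution cannot give a bound polynomial in $1/\epsilon$. Dagan et al. [6] proved quadratic space lower bounds for solving linear prediction problems in one pass.

Marsden et al. [12] proved memory–query tradeoffs for convex optimization, recently strengthened by Menart et al. [13]. The closest result to ours is Blanchard's [2], for finding a point in a convex set containing a ball of radius $\epsilon$, given a separation oracle. With $k^{1+\alpha}$ bits, his lower bounds have exponent about $2(1-\alpha)/(1+\alpha)$ in $1/\epsilon$ for deterministic algorithms. For randomized algorithms the exponent is about $2(1-4\alpha)$, for $\alpha\le1/4$. These bounds do not cover our learners, which need not predict with a vector and, in task (A), see exact values. In the online model we obtain the full exponent 2 for every $\alpha<1$, with randomization allowed.

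We borrow two ideas from this literature. Nesting many scales of difficulty appears in [2]. Extracting many independent vectors from one memory state, and comparing their information content with its size, is the idea behind the orthogonal vector game of [12]. Our additions are the switched-off features and Lemma 3, which restores the same information bound at every level. Conditioning on a random prefix, used in its proof, is a standard device of information complexity [8].

## 6. CONCLUSIONS

In one-pass online regression, polynomially improving the worst-case first-order rates requires memory within polylogarithmic factors of a full matrix per user, over the range of horizons in Corollary 2. Our sequences are oblivious but not identically distributed, so we do not settle the question in [15] about ill-conditioned i.i.d. data. We also do not treat learners with free access to a table of past item vectors, or the joint learning of both factors.

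## Appendix: Proof of Theorem 1

The input distribution does not depend on the learner. We may therefore fix the learner's random string and assume that it is deterministic.

### A.1 Distance from a Gaussian

For a random vector $\xi$ and side information $Y$, define

$$\Delta(\xi\mid Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid Y)\,\|\,\mathcal N(0,I)\big)\ge0.$$

Matrices and tuples are treated as vectors. We use these standard facts [9].

- **(F1)** $\Delta(\xi,\xi'\mid Y)=\Delta(\xi\mid Y)+\Delta(\xi'\mid Y,\xi)$.
- **(F2)** $\Delta(\xi\mid Y,Z)=\Delta(\xi\mid Y)+I(\xi;Z\mid Y)$. Thus conditioning cannot decrease $\Delta$. Conditioning on $s$ further bits adds at most $s$, and conditioning on a variable independent of $(\xi,Y)$ adds nothing.
- **(F3)** $\Delta(\xi\mid Y)$ is unchanged by an orthogonal map of $\xi$ determined by $Y$.
- **(F4)** For $F\ge0$, we have $\mathbb EF(\xi,Y)\le\Delta(\xi\mid Y)+\mathbb E_Y\ln\mathbb E_ge^{F(g,Y)}$, where $g$ is standard Gaussian.

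Taking $F=\|\xi\|^2/4$ in (F4) gives

$$\xi\in\mathbb R^{d},\quad\Delta(\xi\mid Y)\le d/100\quad\Longrightarrow\quad\mathbb E\|\xi\|^2\le2d.\tag{2}$$

### A.2 Descending One Level

Choose a root-to-leaf path uniformly at random. The *internal randomness* of a node consists of everything drawn inside it for all users, together with the part of the path below it.

Below, $\xi,\mu,\rho,\omega,U,G$ and the variables derived from them are $m$-tuples, with one component per user. Algebraic operations act user by user, and $\Delta$ refers to the whole tuple. A superscript $i$ selects a user.

A *certificate* for a node on the path is a random pair $(Y,\xi)$ with four properties.

1. $Y$ determines the node's position, its matrices $U$, which users are good, and the learner's state when the node begins.
2. $\omega=\mu+\rho\xi$, where the vectors $\mu^i$ and scalars $\rho^i>0$ are determined by $Y$.
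3. $\Delta(\xi\mid Y)\le mn/100$.
4. $(Y,\xi)$ is independent of the node's internal randomness.

At the root, let $Y$ record which users are good, and take $\mu=0$, $\rho=1$ and $\xi=w$. Then $\Delta(\xi\mid Y)\le m\le mn/100$, so this is a certificate.

**LEMMA 3.** *Suppose that the node of height $\ell\ge1$ on the path has a certificate with scales $\rho$. Then its child on the path has a certificate with scales $\rho'$ such that*

$$(\rho'^{\,i})^2\ge\frac{(\rho^i)^2e^{-L^i}}{pJ},\qquad L^i\ge0,\qquad\mathbb E\sum_iL^i\le18m.$$

PROOF. Put $D=\ell n$. For each user, split $\xi=(\xi_0,\xi_1)\in\mathbb R^D\times\mathbb R^n$. Split $\xi_1$ into blocks $c_1,\dots,c_J\in\mathbb R^r$, and set $z=\xi_0+G^\top\xi_1/\sqrt D$. The local target of child $j$ is

$$E_j^\top\omega=E_j^\top\mu+\rho z-\frac{\rho}{\sqrt D}\,G_j^\top c_j.\tag{3}$$

*Step 1: a change of variables.* The matrices $G$ are standard Gaussian and independent of $(Y,\xi)$. The map $(G,\xi_0,\xi_1)\mapsto(G,z,\xi_1)$ has Jacobian one. Comparing densities gives

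$$\Delta(G,z,\xi_1\mid Y)=\Delta(\xi\mid Y)+\tfrac12\mathbb E\big(\|z\|^2-\|\xi_0\|^2\big)=\Delta(\xi\mid Y)+\tfrac12\mathbb E\|\xi_1\|^2.$$

Applying (2) to $\xi_1$ yields

$$\Delta(G,z,\xi_1\mid Y)\le2mn.\tag{4}$$

*Step 2: what is known when the child begins.* Let $j$ be the next step of the path, and let $M$ be the learner's state when child $j$ begins. Put

$$W=(Y,j,z,G^{(j)},M),\qquad B=G_j,\qquad c=c_j.$$

By (4) and (F1), for every fixed $j$ we have $\Delta(G_j\mid Y,z,G^{(j)})\le2mn$. The state $M$ has at most $mS$ bits and $n\le S$. Hence

$$\Delta(B\mid W)\le3mS.\tag{5}$$

For fixed $j$, equation (3) shows that $M$ is a function of $Y,G,z,c_1,\dots,c_{j-1}$ and the internal randomness of the earlier children. That randomness is independent of $(Y,\xi,G)$. By (F2), (F1) and (4),

$$\Delta(c\mid W,B)\le\frac1J\sum_{j=1}^J\Delta(c_j\mid Y,G,z,c_1,\dots,c_{j-1})\le\frac{2mn}J=2mr.\tag{6}$$

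*Step 3: resampling.* Draw an independent uniform index $\tau\in\{1,\dots,r/2\}$ and put $c(\tau)=c$. For each $s\ne\tau$ in this range, draw $c(s)$ afresh from the law of $c$ given $(W,B)$. The members of $\mathbf c=(c(1),\dots,c(r/2))$ are then conditionally i.i.d. given $(W,B)$. Moreover, $(W,B,\mathbf c)$ is independent of $\tau$.

By (F2) and (6),

$$I(B;\mathbf c\mid W)\le\Delta(\mathbf c\mid W,B)\le mr^2.$$

Together with (5), this gives $\Delta(B\mid W,\mathbf c)\le3mS+mr^2$.

The conditional law of $c$ has a density, by (6). So for each user the vectors $c(s)$ are almost surely linearly independent. Apply Gram–Schmidt to them, user by user, to obtain $q_1,\dots,q_{r/2}$. Put $\eta_s=B^\top q_s$. By (F3) and (F1),

$$\sum_{s=1}^{r/2}\Delta(\eta_s\mid W,\mathbf c,\eta_1,\dots,\eta_{s-1})\le3mS+mr^2.$$

Define

$$Y'=(W,\mathbf c,\tau,\eta_1,\dots,\eta_{\tau-1}),\qquad\xi'=-\eta_\tau.$$

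Averaging over $\tau$ and using (1), we obtain

$$\Delta(\xi'\mid Y')\le\frac{6mS}r+2mr\le\frac{mn}{200}+\frac{mn}{200}.$$

This is property 3.

Let $d^i$ be the distance of $c(\tau)^i$ from the span of $c(1)^i,\dots,c(\tau-1)^i$. Then

$$B^\top c=\sum_{s<\tau}\langle c,q_s\rangle\eta_s+d\,\eta_\tau.$$

Substitution in (3) gives property 2, with $\rho'=\rho d/\sqrt D$. Property 1 holds because $W$ contains $Y$, $j$, $G^{(j)}$ and $M$. Property 4 holds because we have not used the internal randomness of child $j$.

*Step 4: the new scale.* Put $L^i=\max\{0,\ln(r/(d^i)^2)\}$. Since $r/D\ge1/(pJ)$, the stated inequality for $\rho'$ holds. It remains to bound the expectation of $\sum_iL^i$.

Condition on $W,B,\tau,c(1),\dots,c(\tau-1)$. The value of $\Delta$ for $c(\tau)$ is still at most $2mr$, because the copies are conditionally independent.

Let $h=r/8$. If $c(\tau)$ were standard Gaussian, the $(d^i)^2$ would be independent chi-square variables with at least $4h$ degrees of freedom. We have

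$$\mathbb E(\chi^2_{4h})^{-h}=2^{-h}\frac{(h-1)!}{(2h-1)!}\le(2h)^{-h}.$$

In the Gaussian case, therefore, $\mathbb Ee^{hL^i}\le1+4^h\le5^h$. Now (F4) gives

$$h\,\mathbb E\sum_iL^i\le2mr+mh\ln5\le18mh.\qquad∎$$

### A.3 Inside a Leaf

Apply Lemma 3 along the whole path, and choose a user $i$ uniformly. The sum of this user's $p$ losses $L^i$ has expectation at most $18p$. By Markov's inequality, the leaf has a certificate with $\Pr(\rho^i\ge\rho_*)\ge19/20$.

We can also cap the scales at $\rho_*$. For each user put $\beta=\min\{1,\rho_*/\rho\}$, draw a fresh standard Gaussian vector $g'$, and set

$$\tilde\xi=\beta\xi+\sqrt{1-\beta^2}\,g',\qquad\hat\xi=\sqrt{1-\beta^2}\,\xi-\beta g'.$$

Then $\xi=\beta\tilde\xi+\sqrt{1-\beta^2}\,\hat\xi$. By (F3) and (F1), $\Delta(\tilde\xi\mid Y,\hat\xi)\le\Delta(\xi\mid Y)$. Thus $((Y,\hat\xi),\tilde\xi)$ is a certificate with scales $\beta\rho$. Renaming, we may assume that

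$$\rho^i\le\rho_*\text{ always},\qquad\Pr(\rho^i=\rho_*)\ge19/20.\tag{7}$$

**LEMMA 4.** *Consider a uniformly random round of the unpadded sequence, in any of the three tasks. There are side information $Z$ and a scalar $\zeta$ with the following properties.*

- *$Z$ determines the round, the vector $x$, whether the round is active, and the learner's state.*
- *$\langle w,x\rangle=\varphi+A\zeta$, where $\varphi$ and $A>0$ are determined by $Z$.*
- *$\Delta(\zeta\mid Z)\le1/50$ and $\Pr(A\ge\rho_*\sqrt n/2)\ge9/10$.*

*In task (B), the current random sign is independent of $(Z,\zeta)$.*

PROOF. The round consists of a random leaf, a uniform cycle $t\le N$ and a uniform user $i$. We have $\langle w^i,x\rangle=\langle\mu^i+\rho^i\xi^i,g_t^i\rangle$.

*Tasks (A) and (B).* Apply Gram–Schmidt to each user's vectors $g_1^i,\dots,g_N^i$, obtaining $e_1^i,\dots,e_N^i$. Put $\zeta_t^i=\langle\xi^i,e_t^i\rangle$.

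Let $Z$ contain $Y,t,i$, all the vectors $g$ of the leaf, and the scalars $\zeta$ and random signs of all earlier rounds of the leaf. It determines all earlier examples in the leaf, and hence the learner's state. Take $\zeta=\zeta_t^i$. By (F1)–(F3), averaging over the $mn/2$ rounds gives

$$\Delta(\zeta\mid Z)\le\frac{mn/100}{mn/2}=\frac1{50}.$$

Here $A=\rho^i\langle g_t^i,e_t^i\rangle$. The square of the second factor is chi-square with $n-t+1\ge n/2\ge160$ degrees of freedom. By Chebyshev's inequality, it is at least $n/4$ with probability at least $19/20$. Combine this with (7).

*Task (C).* Let $H_t$ consist of $Y$ and all vectors $g$ and labels from the cycles of the leaf before $t$.

We bound the information about $\xi$ in one active label. Compute $f(x)$ with $\xi=0$ and clip it to $[1/4,3/4]$, obtaining $f_0$. This number is determined by $Y$ and the current $g$. Given $Y$, the earlier data and the current $g$, the information is therefore at most the expectation of

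$$\mathrm{KL}\big(\mathrm{Ber}(f(x))\,\|\,\mathrm{Ber}(f_0)\big)\le\tfrac{16}3(f(x)-f_0)^2\le\tfrac{16}3\kappa^2\rho_*^2\langle\xi^i,g\rangle^2.$$

Inactive labels add no information, and neither do the fresh vectors $g$. By (2) and the choice of $N$, for every $t$,

$$\Delta(\xi\mid H_t)\le\frac{mn}{100}+\frac{16}3N\kappa^2\rho_*^2\cdot2mn\le\frac{mn}{50}.$$

Let $Z_0$ contain $H_t,t,i$, the vectors $\xi^1,\dots,\xi^{i-1}$, and the data of those users in cycle $t$. These last data are generated from $Y$, $\xi^1,\dots,\xi^{i-1}$ and fresh randomness. Hence (F1) and (F2), averaged over $i$, give $\Delta(\xi^i\mid Z_0)\le n/50$.

Write $g_t^i=\|g_t^i\|e_1$, and regard $e_1$ as the first vector of a uniformly random orthonormal basis. The basis is independent of $(Z_0,\xi^i)$. By (F1)–(F3), the values of $\Delta$ for the $n$ coordinates of $\xi^i$ in this basis, each conditioned on $Z_0$ and the basis, sum to at most $n/50$. By symmetry, each is at most $1/50$.

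Take $Z=(Z_0,g_t^i)$, $\zeta=\langle\xi^i,e_1\rangle$ and $A=\rho^i\|g_t^i\|$. The bound on $A$ follows as before. ∎

### A.4 Counting Errors

By Pinsker's inequality, replacing $\zeta$ with an independent standard Gaussian changes the law of $(Z,\zeta)$ by at most $1/10$ in total variation. Also, $A\ge\rho_*\sqrt n/2$ is equivalent to $\kappa A\ge10\sigma$.

*Tasks (A) and (C).* The prediction is determined by $Z$. If $\kappa A\ge10\sigma$, then $|\hat y-f(x)|<\sigma$ confines $\zeta$ to an interval of length at most $0.2$ determined by $Z$. Such an interval has Gaussian measure at most $0.08$. Subtracting also the probabilities of a small $A$, of the Gaussian replacement and of inactivity gives

$$\Pr\big(\text{active and }|\hat y-f(x)|\ge\sigma\big)\ge1-0.08-0.1-0.1-0.1>\tfrac12.\tag{8}$$

In task (C), compare the learner with the vectors $u$ of Section 3.3. An active round has conditional expected excess loss $(\hat y-f(x))^2$. Every other round has non-negative excess loss. By (8), the expected regret is at least

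$$\tfrac12\,mNJ^p\sigma^2\ge c_0\,mnJ^p\tag{9}$$

for an absolute constant $c_0>0$. Here we used $N=\lfloor n/(440000\sigma^2)\rfloor\ge1$.

*Task (B).* Let $y$ denote the fresh sign. The prediction is a function of $Z$ and $\zeta-y\sigma/(\kappa A)$. The laws $\mathcal N(\pm s,1)$ are within $0.08$ in total variation when $s\le0.1$. So for Gaussian $\zeta$ and $\kappa A\ge10\sigma$, the prediction differs from $y$ with probability at least $0.46$. The probability of a mistake in an active round is therefore at least

$$0.46\cdot0.9-0.1-0.1>\tfrac15.\tag{10}$$

### A.5 Choosing the Parameters

For $p\le P$, the definitions give

$$\sigma^{-2}=128000\,\lambda^2(p+1)^2(e^{360}p)^p\,nJ^p\le\Gamma_0\,nJ^p,\tag{11}$$

where $\Gamma_0=(C_0P)^P\ln k$ and $C_0$ is absolute. We take $C$ to be a sufficiently large multiple of $C_0$.

We claim that for every $V\in[322,T]$ there are admissible parameters with $p\le P$ and

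$$\frac{V}{2\cdot400^P}\le nJ^p\le V.\tag{12}$$

The hypotheses imply $k\ge CP^2$. Thus $n_0=\lfloor k/(8P)\rfloor$ satisfies $n_0\ge k/(16P)\ge640$. Any $n\le n_0$ satisfies $2K+1\le k$.

If $V<400^Pn_0$, take $p=0$ and let $n$ be the largest even integer at most $\min\{V,n_0\}$.

Otherwise take $p=P$ and $J=\lfloor(V/n_0)^{1/P}\rfloor$. Then $400\le J\le k^2/(CP^2S)$, and so $n_0/J\ge16$. Let $r$ be the largest multiple of 8 with $rJ\le n_0$, and put $n=rJ\ge n_0/2$. We obtain

$$rn\ge\frac{n_0^2}{4J}\ge\frac{CS}{1024}\ge1200\,S.$$

Hence (1) holds. Also $V/2^{P+1}\le nJ^P\le V$, which proves the claim.

For tasks (A) and (B), use $V=T$. Each user has $nJ^p/2\le T$ rounds before padding, and (11) gives $\sigma>(\Gamma T)^{-1/2}$. By (8), (10) and (12), the expected number of mistakes is at least

$$\frac{mnJ^p}{10}\ge\frac{mT}{20\cdot400^P}\ge\frac{mT}{C^P}.$$

For task (C), use $V=\sqrt{T/\Gamma_0}$, which is at least 322 because $T\ge\Gamma$. By (11), each user has

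$$NJ^p\le nJ^p\sigma^{-2}\le\Gamma_0V^2=T$$

rounds before padding. By (9) and (12), the expected regret is at least

$$\frac{c_0\,m}{2\cdot400^P}\sqrt{\frac T{\Gamma_0}}\ge m\sqrt{\frac T\Gamma}.$$

This proves Theorem 1. ∎
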